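\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\meas}{\operatorname{meas}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Non-parametric estimators for the distribution of excess recurrent events under a stationary background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Population rate tables can be used to estimate the mean number of hospitalisations that a disease adds. They do not show how this burden is shared among patients. We recover the distribution of the individual number of excess events from unlabelled records of $n$ patients, using $m$ windows of each patient's history before diagnosis. We assume that the background counts are stationary given the excess count, and that censoring is independent with a known law. The background may have any serial dependence, and its law may vary with the excess count. We show that the first $m$ moments of the excess count are identified when the observed count has these moments, and that in general no other expectation is. If each window contains at most $b$ background events, the proportion of patients with any fixed number of excess events is estimable at rate $n^{-1/2}$ once $m$ exceeds a constant times $(\log n)^{3b+1}$. Uniformly over the whole distribution, the minimax rate is $\min(m,n)^{-1/(2b)}$ for $b\ge2$. It is $1/\log\min(m,n)$ if only the background mean is bounded. We also give confidence intervals whose finite sample coverage needs neither bound.
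\end{abstract}

\section{Introduction}
Registries seldom record reliably which of a patient's hospitalisations were caused by a given disease. Hedberg et al.\ (2026) avoid the need for such labels by combining the estimator of Ghosh \& Lin (2000) with population rate tables, as is done for mortality in relative survival (Pohar Perme et al., 2012). This gives the mean number of excess events. However, a mean of one can arise because every patient has one extra admission, or because one patient in ten has ten. These situations call for different interventions. Hedberg et al.\ point out that the marginal mean is of limited value to an individual patient, and that the tables may not describe the patients well. The latter problem is familiar from life tables (Rubio et al., 2021).

Going beyond the mean is a deconvolution problem, since the observed count is the sum of an excess count and a background count. If the two were independent and the background law known, existing theory would apply, even when the characteristic function of the background has zeros (Hall \& Meister, 2007; Belomestny \& Goldenshluger, 2021). Related methods recover distributions of individual treatment effects (Heckman et al., 1997; Arellano \& Bonhomme, 2012; Botosaru \& Liu, 2025). They assume that the effect is independent of the untreated outcome, or of its transitory errors, given observed variables. For counts this is hard to defend. Frail patients tend to have more excess events, and their background counts are both larger and more variable.

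Another approach is to let patients serve as their own controls. The self-controlled case series method does so in a Poisson model (Farrington, 1995). Chernozhukov et al.\ (2013) use time homogeneity to study average and quantile effects, which compare marginal outcome distributions. Ishimaru (2026) identifies average effects given a latent type, and thereby a lower bound on the variance of individual effects. Okui \& Yanagi (2019) allow unit-specific dynamics in long panels under mixing conditions. To our knowledge, it has not been determined how well the distribution of individual effects can be learned from stationarity, without independence or mixing.

We answer this question for counts whose background is stationary given the excess count. A patient's background law cannot then be estimated at any uniform rate, because ergodic averages may converge arbitrarily slowly. We therefore do not estimate it. Instead we show that every strategy in a certain sequential game gives an estimator, whose bias is the expected residual at the end of the game. A strategy that works against every sequence of counts then works under every stationary law. For backgrounds with bounded counts or a bounded mean, we construct such strategies and prove matching minimax lower bounds.

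Section \ref{sec:est} contains the model, the estimators and four theorems. Section \ref{sec:ex} gives two examples, and section \ref{sec:disc} discusses the assumptions. The theorems are proved in the appendix.

\section{The non-parametric estimators}\label{sec:est}
Consider $n\ge2$ independent and identically distributed (iid) patients, with time measured from diagnosis. We suppress the patient index. Fix a horizon $t>0$, let $D>0$ be the time of death, and put $T=t\wedge D$. Let $X$ be the covariates of the population table. Let $\Lambda_P(s;X)$ be the cumulative population rate, which is continuous, strictly increasing, zero at $s=0$ and negative before diagnosis.

We use the table to cut the patient's history into windows with equal population expectation. For $j=0,\dots,m$, where $m\ge1$, let $B_{-j}$ be the number of background events at times $s$ with
\[
-j\Lambda_P(T;X)<\Lambda_P(s;X)\le(1-j)\Lambda_P(T;X).
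\]
Thus $B_0$ refers to $(0,T]$. Let $K\in\mathbb N=\{0,1,\dots\}$ be the number of excess events in $(0,T]$. There are none before time zero. The data consist of $X$, the follow-up on $[0,t]$ censored at a time $C$, and the unlabelled events in the $m$ earlier windows. When $C\ge T$ we therefore observe
\[
B_{-m},\dots,B_{-1}\qquad\text{and}\qquad N=K+B_0 .
\]
The estimands are $p_k=P(K=k)$, $F_k=P(K\le k)$ and, more generally, $\mu_f=Ef(K)$. If the table is correct for the cohort, $EK$ is the estimand of Hedberg et al.\ (2026). We make the following assumptions:
\begin{enumerate}
\item $(K,B_{-m},\dots,B_{-1})$ and $(K,B_{-m+1},\dots,B_0)$ have the same law.
\item $C$ is independent of all other variables, $G(s)=P(C\ge s)$ is known, and $G(t)\ge\varepsilon>0$.
\end{enumerate}

Condition 1 says that the background is stationary given $K$. It holds if, given $(X,D,K)$, the background process has stationary increments on the time scale $\Lambda_P$. Mixed Poisson, Cox, renewal and self-exciting processes in their stationary regime are all allowed. Their parameters may differ between patients and depend on $K$ and $D$ in any way. In particular, the table may be wrong by an unknown patient-specific factor.

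Condition 2 allows us to weight by $V=1(C\ge T)/G(T)$. Given the uncensored variables, $V$ has mean one and second moment at most $1/\varepsilon$. If all potential censoring dates are recorded, as with administrative censoring, one may instead keep the patients with $C\ge t$ and take $V=1$. We write $\Pn$ for the sample mean, $\|Y\|_2=(E|Y|^2)^{1/2}$, and $\mathcal B_b$ for the set of laws satisfying conditions 1--2 with $B_0\le b$, where $b$ is a positive integer.

All our estimators come from the following game. A player wishes to reproduce a function $f$ on $\mathbb N$. Having seen counts $x_1,\dots,x_j$, the player chooses a function $h_j(\cdot\,;x_1,\dots,x_j)$, which is then shifted by the next count. The residual after $j$ steps is
\[
f_j(k;x_1,\dots,x_j)=f(k)-\sum_{i=0}^{j-1}h_i(k+x_{i+1};x_1,\dots,x_i).
\]
We call $(h_j)$ a \emph{strategy}. For $\ell\le m$ it defines the statistic
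\begin{equation}\label{eq:Psi}
\Psi=\sum_{j=0}^{\ell}h_j(N;B_{-j},\dots,B_{-1}),
\end{equation}
which is observed whenever $V\neq0$.

\begin{lemma}\label{lem:id}
Assume condition 1 and that the terms of (\ref{eq:Psi}) and $f(K)$ are integrable. Then
\[
\mu_f-E\Psi=Ef_{\ell+1}(K;B_{-\ell},\dots,B_0).
\]
\end{lemma}
\begin{proof}
By condition 1, all blocks of $j+1$ consecutive counts have the same joint law with $K$. Term $j$ of (\ref{eq:Psi}) therefore has the same mean as $h_j(K+B_{j-\ell};B_{-\ell},\dots,B_{j-\ell-1})$. Sum over $j$.
\end{proof}

The first theorem describes what is identified exactly. Put $\nabla_xf(k)=f(k)-f(k+x)$.

\begin{theorem}\label{th:id}
Assume conditions 1--2.
\begin{enumerate}
\item[(a)] If $f$ is a polynomial of degree $d\le m$ and $EN^d<\infty$, then
\[
\mu_f=E\Big[V\sum_{j=0}^m(\nabla_{B_{-1}}\cdots\nabla_{B_{-j}}f)(N)\Big].
\]
\item[(b)] Conversely, if the law of the data determines $\mu_f$ among the laws in $\mathcal B_1$ with bounded $K$, then $f$ is a polynomial of degree at most $m$. In the model where $N$ is bounded by a known integer $L$, the law of $K$ is identified if and only if $m\ge L$.
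\item[(c)] Let $R$ be the smallest $j\in\{1,\dots,m\}$ with $B_{-j}=0$, and $R=m+1$ if there is none. Then
\begin{equation}\label{eq:kac}
p_0=E[VR\,1(N=0)]+P(K=0,\ B_{-m}>0,\dots,B_0>0).
\end{equation}
If all past windows are observed and condition 1 holds for every $m$, the law of $K$ is identified with no further restriction.
\end{enumerate}
\end{theorem}

Equation (\ref{eq:kac}) is the return time formula of Kac (1947), applied to the patients without excess events. It gives an observable lower bound on their proportion. Its remainder need not be small, since event-free windows may be rare or absent. The next theorem removes this obstacle, and places no bound on $K$. It covers both $p_k$ and $F_k$.

\begin{theorem}\label{th:fixed}
Fix $b\ge1$ and $k\ge0$, and let $f:\mathbb N\to[-1,1]$ vanish above $k$. There is a strategy, depending only on $f$, $k$, $b$ and $m$, such that (\ref{eq:Psi}) with $\ell=m$ satisfies
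\[
|\Psi|\le c_1,\qquad |E\Psi-\mu_f|\le c_1\exp\{-c_2m^{1/(3b+1)}\}
\]
for every law in $\mathcal B_b$. If $m\ge c_3(\log n)^{3b+1}$, the estimator $\hat\mu_f=\Pn(V\Psi)$ satisfies
\[
\sup_{\mathcal B_b}\|\hat\mu_f-\mu_f\|_2\le 2c_1(\varepsilon n)^{-1/2}.
\]
In that case $\sqrt n(\hat\mu_f-\mu_f)$, divided by the sample standard deviation of $V\Psi$, is asymptotically standard normal whenever $\operatorname{Var}(V\Psi)$ stays bounded away from zero. The positive constants $c_1,c_2,c_3$ depend only on $b$ and $k$.
\end{theorem}

Some growth of $m$ is necessary. The proof of theorem \ref{th:id} gives two laws in $\mathcal B_1$ with the same data and values of $p_k$ that differ by $2^{-m}$.

We next construct a closed form estimator of the whole distribution. Fix $1\le\ell\le m\wedge n$ and put $M=\ell+1$. For $z=e^{i\theta}$ and counts $x_1,x_2,\dots$ define
\begin{equation}\label{eq:bet}
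S_j=\sum_{r=1}^jz^{x_r},\qquad w_j=\frac{\overline{S_j}}{M+j+1},\qquad Q_0=1,\qquad Q_{j+1}=Q_j(1-w_jz^{x_{j+1}}).
\end{equation}
This is a complex-valued relative of coin betting with a shrunken running mean (Krichevsky \& Trofimov, 1981; Orabona \& P\'al, 2016). Here the aim is to drive the capital $Q_j$ to zero. Write $\oint$ for the average over the unit circle, and set
\begin{gather*}
W=\sum_{j=1}^{\ell}(w_jQ_j)(z;B_{-j},\dots,B_{-1}),\qquad \psi_k=\oint z^{N-k}W,\\
A=\oint|W|,\qquad \rho=\frac32\oint|Q_\ell(z;B_{-\ell},\dots,B_{-1})|.
\end{gather*}
The function $W$ is a Laurent polynomial in $z$ with real coefficients, and $\psi_k$ is its coefficient of $z^{k-N}$. The estimators are
\[
\hat p_k=\Pn(V\psi_k),\qquad \hat F_k=\sum_{l=-\infty}^k\hat p_l .
\]
The bias of $\hat p_k$ is at most $E\rho$, which can itself be estimated. Let $Y_\pm=V(\psi_k\pm\rho)$, and let $s_\pm^2$ be their unbiased sample variances. For $0<\alpha<1$ define
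\begin{gather*}
I_k=[\Pn Y_--d_-,\ \Pn Y_++d_+],\\
d_\pm=s_\pm\sqrt{\frac{2\log(4/\alpha)}{n}}+\frac{24\sqrt\ell\,\log(4/\alpha)}{\varepsilon(n-1)} .
\end{gather*}

\begin{theorem}\label{th:upper}
Assume conditions 1--2 and put $r_n=E\rho+(1+\|A\|_2)/\sqrt n$. For every $k$,
\[
\|\hat p_k-p_k\|_2\le \varepsilon^{-1/2}r_n,\qquad P(p_k\in I_k)\ge1-\alpha,\qquad E|I_k|\le c_{\alpha,\varepsilon}r_n,
\]
where $|I_k|$ is the length of $I_k$. Moreover:
\begin{enumerate}
\item[(a)] If $B_0\le b$, $b\ge2$ and $\ell=m\wedge n$, then, with $c$ an absolute constant,
\[
r_n\le c(m\wedge n)^{-1/(2b)},\qquad
\sup_k\|\hat F_k-F_k\|_2\le cb\,\varepsilon^{-1/2}(m\wedge n)^{-1/(2b)}.
\]
\item[(b)] If $EB_0\le\beta$ and $\ell=m\wedge\lfloor\sqrt n\rfloor$, then $r_n\le c_\beta/\log\{2+(m\wedge n)\}$.
\item[(c)] Suppose that $\ell=m\wedge n$ and that, for some $0<\gamma<1$,
\begin{equation}\label{eq:reg}
P\big(|z^{B_{-1}}+\dots+z^{B_{-j}}|\le\gamma j\big)\le\gamma^{-1}e^{-\gamma j}
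\end{equation}
for all $|z|=1$ and $j\le m$. Then $r_n\le c_\gamma(n^{-1/2}+e^{-\gamma^2m/16})$.
\end{enumerate}
\end{theorem}

Neither the estimator nor the interval uses $b$, $\beta$ or $\gamma$. By Hoeffding's inequality, (\ref{eq:reg}) holds if, given a patient-level variable, the counts are iid Poisson or compound Poisson with uniformly bounded mean. By Azuma's inequality it also holds if each window, given the earlier ones, is event-free with probability at least some fixed number above $1/2$.

The last theorem shows that the rates in (a) and (b) cannot be improved.

\begin{theorem}\label{th:lower}
Let $b\ge1$.
\begin{enumerate}
\item[(a)] There are two laws in $\mathcal B_b$ that give the data the same distribution, and whose values of $p_k$ differ by at least $m^{-1/(2b)}/24$ for some $k$. Under both, the background counts are exchangeable given $K$.
\item[(b)] There is an absolute constant $c>0$ such that all estimators $\tilde p_k$ satisfy
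\[
\sup_{\mathcal B_b}\sup_k\|\tilde p_k-p_k\|_2\ge c(m\wedge n)^{-1/(2b)}.
\]
The same holds for $F_k$. The lower bound $cn^{-1/(2b)}$ holds even for one known iid background law that is independent of $K$.
\item[(c)] If $B_0\le b$ is replaced by $EB_0\le\beta$, where $\beta>0$, the displayed risk is at least $c'_\beta/\log\{2+(m\wedge n)\}$ for some $c'_\beta>0$.
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$, theorems \ref{th:upper} and \ref{th:lower} determine the minimax value of $\sup_k\|\tilde p_k-p_k\|_2$ over $\mathcal B_b$ up to constant factors, simultaneously for all $b\ge2$, $m$ and $n$. When $m\ge n$, an unknown, patient-specific and serially dependent background is thus no harder, in rate, than the worst known iid background.

\section{Examples}\label{sec:ex}
Both examples are exact calculations without deaths or censoring.

First let $m=1$. In one cohort every patient has $K=1$, and $(B_{-1},B_0)$ is $(0,1)$ or $(1,0)$ with equal probability. In another, $(K,B_{-1},B_0)$ is $(2,0,0)$ or $(0,1,1)$ with equal probability. In both, $(B_{-1},N)$ is $(0,2)$ or $(1,1)$ with equal probability. One window therefore cannot tell whether all or half of the patients are affected. A second window identifies the variance, since theorem \ref{th:id} gives
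\[
EK^2=E\big[N^2-2NB_{-1}-B_{-1}^2+2B_{-1}B_{-2}\big].
\]

Next let $U$ be a standard exponential frailty. Given $(U,K)$, let the background counts be independent Poisson with mean $U/5$. However $K$ depends on $U$, the remainder in (\ref{eq:kac}) is at most
\[
E(1-e^{-U/5})^{m+1}=\binom{m+6}{5}^{-1},
\]
which is $0.018$ for two windows and $0.0022$ for five. Suppose that $K=0$ exactly when $U\le\log2$, so that $p_0=0.5$. Deconvolution with a Poisson background at the table rate gives $e^{1/5}P(N=0)=0.575$. Deconvolution with the true marginal background law gives $P(N=0)/P(B_0=0)=0.565$. The observable term of (\ref{eq:kac}) with two windows is within $(1-2^{-1/5})^3/2<0.002$ of $p_0$.

\section{Discussion}\label{sec:disc}
We have shown that a patient's own history gives information on the distribution of excess events, and we have determined how much. The population table is needed only to make the windows comparable.

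Condition 1 is a real restriction. The excess count may depend on any persistent feature of the background, but not on whether the background happens to be high around diagnosis. The condition can also fail if the disease prevents background events, or if these cluster before death. Admissions caused by undiagnosed disease can be counted as excess by moving the time origin back. Stationarity of the observed windows can be checked, but stationarity given $K$ cannot be fully verified. As in Hedberg et al.\ (2026), events are counted while the patient is alive, so the effect of the disease on mortality is not removed.

The slow rates of theorem \ref{th:lower} are worst cases, over $k$ as well as over laws. They arise from backgrounds whose characteristic function has a zero of high order. They also concern invariance under shifts by a whole window, and stronger assumptions may give faster rates, as theorem \ref{th:upper}(c) illustrates.

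Our constants have not been optimised, and those of theorem \ref{th:fixed} are very large. With few windows, the formulas of theorem \ref{th:id} are the natural choice. We have not carried out a simulation study. We also leave open the exact number of windows, between the orders $\log n$ and $(\log n)^{3b+1}$, needed for root-$n$ estimation of a fixed $p_k$ over $\mathcal B_b$.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., \& Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies}, 79, 987--1020.

Belomestny, D., \& Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Annals of Statistics}, 49, 615--649.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1--8.

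Botosaru, I., \& Liu, L. (2025). Time-varying heterogeneous treatment effects in event studies. arXiv:2509.13698.

Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., \& Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81, 535--580.

Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. \emph{Biometrics}, 51, 228--235.

Ghosh, D., \& Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. \emph{Biometrics}, 56, 554--562.

Hall, P., \& Meister, A. (2007). A ridge-parameter approach to deconvolution. \emph{Annals of Statistics}, 35, 1535--1558.

Heckman, J. J., Smith, J., \& Clements, N. (1997). Making the most out of programme evaluations and social experiments: Accounting for heterogeneity in programme impacts. \emph{Review of Economic Studies}, 64, 487--535.

Hedberg, J., H\"ossjer, O., Nordenvall, C., Andersson, T. M.-L., \& Syriopoulou, E. (2026). A non-parametric estimator for excess recurrent events. arXiv:2609.26328.

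Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bulletin of the American Mathematical Society}, 53, 1002--1010.

Krichevsky, R. E., \& Trofimov, V. K. (1981). The performance of universal encoding. \emph{IEEE Transactions on Information Theory}, 27, 199--207.

Levin, B. Ya. (1996). \emph{Lectures on entire functions}. American Mathematical Society.

Maurer, A., \& Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of the 22nd Conference on Learning Theory}.

Okui, R., \& Yanagi, T. (2019). Panel data analysis with heterogeneous dynamics. \emph{Journal of Econometrics}, 212, 451--475.

Orabona, F., \& P\'al, D. (2016). Coin betting and parameter-free online learning. \emph{Advances in Neural Information Processing Systems}, 29.

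Pohar Perme, M., Stare, J., \& Est\`eve, J. (2012). On estimation in relative survival. \emph{Biometrics}, 68, 113--120.

Polyanskiy, Y., \& Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rubio, F. J., Rachet, B., Giorgi, R., Maringe, C., \& Belot, A. (2021). On models for the estimation of the excess mortality hazard in case of insufficiently stratified life tables. \emph{Biostatistics}, 22, 51--67.

\endgroup

\appendix
\section{Appendix}
Constants denoted by $c$ may change from line to line. We write $\meas$ for normalised arc length on the unit circle, and a prime on a function denotes its derivative in $\theta$.

In counterexamples we specify only the law of $(K,B_{-m},\dots,B_0)$. To complete the model, take $X$ constant and $D>t$, censor independently, and place all events of a window independently and uniformly in that window. The data are then a fixed randomisation of $(B_{-m},\dots,B_{-1},N)$.

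\subsection{Proof of theorem 1}
\begin{proof}
Use the strategy $h_j=f_j$. By induction $f_j=\nabla_{x_1}\cdots\nabla_{x_j}f$, and the operators commute.

(a) Each $\nabla_x$ lowers the degree in $k$, so $f_{m+1}=0$. Each $f_j$ is a polynomial of total degree at most $d$ in $(k,x_1,\dots,x_j)$. Every $B_{-j}$ has the law of $B_0\le N$, so H\"older's inequality gives integrability. Lemma \ref{lem:id} and condition 2 give the formula.

(b) Fix $k\ge0$. Let $(B_{-m},\dots,B_0)$ be uniform on the binary vectors with an even number of zeros under the first law, and on those with an odd number under the second. Under both, let $K$ be $k$ plus the number of zeros. The counts are exchangeable given $K$, so condition 1 holds. Under both laws $(B_{-m},\dots,B_{-1})$ is uniform on $\{0,1\}^m$, and
\[
N=k+1+\sum_{j=1}^m(1-B_{-j}).
\]
Hence the data have the same law. The two values of $\mu_f$ differ by
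\[
2^{-m}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}f(k+j).
\]
This vanishes for every $k$ only if $f$ is a polynomial of degree at most $m$. In particular, the values of $p_k$ differ by $2^{-m}$.

With $k=0$ we have $N\le m+1$, which rules out identification when $m<L$. When $m\ge L$, every function on $\{0,\dots,L\}$ agrees with a polynomial of degree at most $m$, and (a) applies.

(c) If $f$ is the indicator of $\{0\}$, then $\nabla_xf=1(x>0)f$ on $\mathbb N$. Thus $\Psi=R\,1(N=0)$, and lemma \ref{lem:id} gives (\ref{eq:kac}). If $f(k)=z^k$ with $0<z<1$, then $\nabla_xf=(1-z^x)f$. By H\"older's inequality and dominated convergence,
\[
0\le Ez^K-E\Psi=E\Big[z^K\prod_{j=0}^m(1-z^{B_{-j}})\Big]\le E(1-z^{B_0})^{m+1}\to0
\]
as $m\to\infty$. The generating function of $K$ is therefore identified.
\end{proof}

\subsection{Proof of theorem 2}
We first bound the set on which a generating polynomial is small.

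\begin{lemma}\label{lem:small}
Let $g$ be the generating polynomial of a finitely supported distribution on $\mathbb N$, with mean $\bar x$ and degree at most $b$. Then
\begin{align}
\meas\{|g|\le u\}&\le11u^{1/b}, &&u>0,\label{eq:cartan}\\
\meas\{|g|\le u\}&\le3\bar x/\log(1/u), &&0<u<1.\label{eq:jensen}
\end{align}
\end{lemma}
\begin{proof}
Since $g(1)=1$, $g$ is the product of $(z-\zeta)/(1-\zeta)$ over its zeros $\zeta=re^{i\phi}$. For $z=e^{i\theta}$,
\[
|z-\zeta|^2=(1-r)^2+4r\sin^2\tfrac{\theta-\phi}{2}\ge(1+r)^2\sin^2\tfrac{\theta-\phi}{2}.
\]
Each factor thus has modulus at least $|z-e^{i\phi}|/2$. Adding factors of this form, which are at most one, we get $|g|\ge2^{-b}|g_*|$ on the circle for a monic polynomial $g_*$ of degree $b$.

Cartan's lemma (Levin, 1996, lecture 11) states that $\{|g_*|\le(H/e)^b\}$ can be covered by discs whose radii sum to at most $2H$. A disc of radius $r$ meets the circle in measure at most $r$. Taking $H=2eu^{1/b}$ proves (\ref{eq:cartan}).

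Next, $\log|g|$ is subharmonic and non-positive on the unit disc, and the Poisson kernel at $1/2$ is at least $1/3$. Together with Jensen's inequality this gives
\[
-\bar x\log2\le\log g(1/2)\le\tfrac13\meas\{|g|\le u\}\log u,
\]
which implies (\ref{eq:jensen}).
\end{proof}

\begin{proof}[Proof of theorem \ref{th:fixed}]
\emph{One step.} For $0<\lambda\le1$ put $|u|_\lambda^2=\sum_{l\ge0}e^{2\lambda l}u(l)^2$. This norm dominates the supremum norm, and left shifts do not increase it. Let $\mathcal H_L$ be the space of real functions on $\mathbb N$ that vanish above $L$, with this norm. For $0\le x\le b$ define the contraction
\[
\Gamma_x:\mathcal H_{L+b}\to\mathcal H_L,\qquad \Gamma_xh=1_{[0,L]}\,h(\cdot+x).
\]
Identify $u$ with $\tilde u(z)=\sum_le^{\lambda l}u(l)z^l$, so that $|u|_\lambda^2=\oint|\tilde u|^2$. The adjoint $\Gamma_x^*$ is then multiplication by $e^{-\lambda x}z^x$. A convex combination of these adjoints is multiplication by $ag$, where $a\ge e^{-b}$ and $g$ is as in lemma \ref{lem:small}.

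By (\ref{eq:cartan}), $|g|>\{22(L+1)\}^{-b}$ outside a set of measure at most $1/\{2(L+1)\}$. For $u\in\mathcal H_L$ we have $|\tilde u|^2\le(L+1)|u|_\lambda^2$, so this set carries at most half of $\oint|\tilde u|^2$. Since $22e\sqrt2<100$, every point in the convex hull of $\Gamma_0^*u,\dots,\Gamma_b^*u$ has norm at least $\sigma|u|_\lambda$, where
\[
\sigma=\{100(L+1)\}^{-b}.
\]

We now use a projection argument in the spirit of Blackwell (1956). Let $h$ be the point of smallest norm in this convex hull. Then $\langle\Gamma_x^*u,h\rangle\ge|h|_\lambda^2$ for every $x$. Hence, whatever the next count is,
\begin{equation}\label{eq:step}
|h|_\lambda\le|u|_\lambda,\qquad
|u-\Gamma_xh|_\lambda^2\le|u|_\lambda^2-|h|_\lambda^2\le(1-\sigma^2)|u|_\lambda^2 .
\end{equation}

\emph{One stage.} Suppose that the current residual is $u_0\in\mathcal H_L$. Make $J$ such moves, each time taking $u$ to be the part of the residual on $[0,L]$. By (\ref{eq:step}), move $i=0,1,\dots$ has norm at most $(1-\sigma^2)^{i/2}|u_0|_\lambda$. These bounds sum to at most $2\sigma^{-2}|u_0|_\lambda$.

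The final residual $v$ lies in $\mathcal H_{L+b}$. Its part on $[0,L]$ has norm at most $e^{-\sigma^2J/2}|u_0|_\lambda$. Its part above $L$ comes only from the shifted moves, and so has norm at most $2\sigma^{-2}|u_0|_\lambda$. For $0<\kappa<\lambda$ it follows that
\begin{equation}\label{eq:stage}
|v|_\kappa\le\big\{e^{-\sigma^2J/2}+2\sigma^{-2}e^{-(\lambda-\kappa)L}\big\}|u_0|_\lambda .
\end{equation}

\emph{The strategy.} Start from $f$. In stage $s=1,2,\dots$ use
\[
\lambda_s=1/s,\qquad L_s=k+bs^3,\qquad \sigma_s=\{100(L_s+1)\}^{-b},\qquad J_s=\lceil s\sigma_s^{-2}\rceil .
\]
Note that $L_s+b\le L_{s+1}$ and $(\lambda_s-\lambda_{s+1})L_s\ge s/2$. Let $e_s$ be the largest $\lambda_s$-norm, over all count sequences in $\{0,\dots,b\}$, of the residual at the start of stage $s$. By (\ref{eq:stage}),
\[
e_{s+1}\le3\sigma_s^{-2}e^{-s/2}e_s .
\]
With constants depending only on $b$ and $k$, we have $e_1\le c$ and $\sigma_s^{-2}\le cs^{6b}$. Hence $e_s\le ce^{-s^2/5}$.

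Play the largest number $s_0$ of complete stages that fit into $m+1$ steps, and set the remaining $h_j$ to zero. The bounds on the moves hold for every count sequence, so
\[
|\Psi|\le\sum_j\sup|h_j|\le\sum_{s\ge1}2\sigma_s^{-2}e_s\le c_1 .
\]
By maximality, $m+1<\sum_{s\le s_0+1}J_s\le c(s_0+1)^{6b+2}$. Lemma \ref{lem:id} now gives
\[
|E\Psi-\mu_f|\le e_{s_0+1}\le c_1\exp\{-c_2m^{1/(3b+1)}\}.
\]

With $c_3=c_2^{-(3b+1)}$ the bias is at most $c_1/n$. The variance of $\hat\mu_f$ is at most $c_1^2/(\varepsilon n)$, which gives the risk bound. The terms $V\Psi$ are bounded by $c_1/\varepsilon$ uniformly in $m$. Their sample variance is therefore consistent, and Lindeberg's theorem gives the normal limit.
\end{proof}

\subsection{Proof of theorem 3}
\begin{proof}
\emph{A bound for every sequence.} In (\ref{eq:bet}) put $\xi=z^{x_{j+1}}$ and $a=M+j$. Since $|\xi|=1$,
\begin{align*}
\frac{|S_{j+1}|^2}{a+1}-\frac{|S_j|^2}{a}
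&=\frac{2\operatorname{Re}(\overline{S_j}\xi)+1}{a+1}-\frac{|S_j|^2}{a(a+1)}\\
&\le2\operatorname{Re}(w_j\xi)-|w_j|^2+\frac1{a+1}
\le-\log|1-w_j\xi|^2+\frac1{a+1}.
\end{align*}
Here $|w_j|\le1/2$ for $j\le\ell$. Sum over $j$ and use $\sum_{i=1}^M(M+i)^{-1}\le\log2$. For $j\le M$ this gives the first of the bounds
\begin{equation}\label{eq:Q}
|Q_j|\le\sqrt2\,e^{-|S_j|^2/(4M)},\qquad
|w_jQ_j|\le2M^{-1/2}e^{-|S_j|^2/(8M)}.
\end{equation}
The second follows from $|w_j|\le|S_j|/M$ and $ye^{-y^2/8}\le2e^{-1/2}$.

Let $a_j=\oint\exp\{-|S_j|^2/(8M)\}$, with $S_j$ evaluated at $B_{-j},\dots,B_{-1}$. Then
\begin{equation}\label{eq:a}
\rho\le3a_\ell\le3,\qquad |\psi_k|\le A\le2M^{-1/2}\sum_{j=1}^\ell a_j\le2\sqrt\ell .
\end{equation}

\emph{Risk and coverage.} For $f(k)=z^k$, the strategy $h_j(k)=w_jQ_jz^k$ has residuals $f_j(k)=Q_jz^k$. Since $w_0=0$, lemma \ref{lem:id} gives
\begin{equation}\label{eq:cf}
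Ez^K-E[z^NW]=E[z^KQ_M(z;B_{-\ell},\dots,B_0)].
\end{equation}
The last factor of $Q_M$ has modulus at most $3/2$. Multiplying by $z^{-k}$ and averaging over the circle, we obtain $|p_k-E\psi_k|\le E\rho$. Also $\operatorname{Var}(\hat p_k)\le\|A\|_2^2/(\varepsilon n)$, which proves the risk bound.

We have shown that $EY_-\le p_k\le EY_+$, and (\ref{eq:a}) gives $|Y_\pm|\le5\sqrt\ell/\varepsilon$. Theorem 4 of Maurer \& Pontil (2009) states that iid variables $Y$ in an interval of length $H$, with unbiased sample variance $s^2$, satisfy
\[
EY-\Pn Y\le s\sqrt{\frac{2\log(2/\delta)}n}+\frac{7H\log(2/\delta)}{3(n-1)}
\]
with probability at least $1-\delta$. Applying it to $Y_+$ and $-Y_-$ with $\delta=\alpha/2$ proves the coverage. The bound on the length follows from $Es_\pm\le(\|A\|_2+3)/\sqrt\varepsilon$ and $\ell\le n$.

\emph{Part (a), probabilities.} Apply (\ref{eq:cartan}) to $g=S_j/j$. Since $8M\le16\ell$,
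\[
a_j=\int_0^\infty e^{-y}\meas\{|S_j|^2\le8My\}\,dy
\le11\Big(\frac{4\sqrt\ell}{j}\Big)^{1/b}\int_0^\infty e^{-y}y^{1/(2b)}dy
\le44\Big(\frac{\sqrt\ell}{j}\Big)^{1/b}.
\]
For $b\ge2$ we have $\sum_{j\le\ell}j^{-1/b}\le2\ell^{1-1/b}$. Thus (\ref{eq:a}) gives $\rho\le132\,\ell^{-1/(2b)}$ and $A\le176\,\ell^{1/2-1/(2b)}$. As $\ell\le n$, we get $r_n\le c\ell^{-1/(2b)}$.

\emph{Part (a), distribution function.} For a Laurent polynomial $u=\sum_lu_lz^l$ put $\|u\|_\Sigma=\sup_k|\sum_{l\le k}u_l|$. The coefficient of $z^k$ in $\{u(z)-u(1)\}/(1-z)$ is $\sum_{l\le k}u_l-u(1)1(k\ge0)$. Use $|1-z|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, and split the circle at $|\theta|=1/b$. This gives
\begin{equation}\label{eq:Sigma}
\|u\|_\Sigma\le c\Big\{b\oint|u|+b|u(1)|+b^{-1}\sup_{|\theta|\le1/b}|u'|\Big\}.
\end{equation}

For $|\theta|\le1/b$ we have $\operatorname{Re}S_j\ge j/2$, so $|Q_j|\le\sqrt2e^{-j^2/(16M)}$. Furthermore $|w_j|\le j/M$, and both $|w_j'|$ and $|(w_jz^{x_{j+1}})'|$ are at most $bj/M$. Each factor of $Q_j$ has modulus at least $1/2$, so $|Q_j'|\le bj^2|Q_j|/M$. On this arc, therefore,
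\begin{align*}
|W|+|W'|/b&\le c\sum_{j\ge1}\frac jM\Big(1+\frac{j^2}M\Big)e^{-j^2/(16M)}\le c,\\
|Q_M|+|Q_M'|/b&\le c(1+M)e^{-M/16}\le cM^{-1/2}.
\end{align*}
By (\ref{eq:Sigma}), $\|W\|_\Sigma\le cb(A+1)$ and $\|Q_M\|_\Sigma\le cb(\rho+M^{-1/2})$. The variance of $\hat F_k$ is at most $E\|W\|_\Sigma^2/(\varepsilon n)$, and by (\ref{eq:cf}) its bias is at most $E\|Q_M\|_\Sigma$. The bounds on $A$ and $\rho$ complete (a).

\emph{Part (b).} If $\ell=1$, then $m\wedge n\le3$ and (\ref{eq:a}) suffices. Otherwise apply (\ref{eq:jensen}) to $S_\ell/\ell$ with $u=\ell^{-1/4}$ and take expectations:
\[
Ea_\ell\le e^{-\sqrt\ell/16}+12\beta/\log\ell .
\]
Together with $A/\sqrt n\le2n^{-1/4}$ this proves (b).

\emph{Part (c).} Jensen's inequality and (\ref{eq:reg}) give
\[
Ea_j^2\le e^{-\gamma^2j^2/(4M)}+\gamma^{-1}e^{-\gamma j}.
\]
Hence $\sum_j\|a_j\|_2\le c_\gamma\sqrt M$ and $\|a_\ell\|_2\le c_\gamma e^{-\gamma^2\ell/16}$. The result follows from (\ref{eq:a}), because $e^{-\gamma^2n/16}\le c_\gamma n^{-1/2}$.
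\end{proof}

\subsection{Proof of theorem 4}
\begin{proof}
We construct pairs of laws from generating functions, as is common for discrete inverse problems (see Polyanskiy \& Wu, 2019). Let $g(z)=\{(1+z)/2\}^b=\sum_xg_xz^x$. For $0<\delta\le1/2$ put
\[
q(e^{i\theta})=(1-|\theta-\pi|/\delta)_+\quad(0\le\theta\le2\pi),\qquad \eta=(\delta/2)^b .
\]
The support $\mathcal J$ of $q$ has measure $\delta/\pi$. On it, $|g|\le\eta$ and $|g'|\le b\eta/\delta$.

For a Lipschitz function $u$ on the circle, with Fourier coefficients $u_k$, define
\[
\|u\|_*^2=\delta^{-1}\sum_{k\in\mathbb Z}(1+\delta^2k^2)|u_k|^2=\delta^{-1}\oint(|u|^2+\delta^2|u'|^2).
\]
Let $Z=\sum_k\delta/(1+\delta^2k^2)\le\delta+\pi<4$. The Cauchy--Schwarz inequality and the product rule give, respectively,
\begin{equation}\label{eq:norm}
\sum_k|u_k|\le2\|u\|_*,\qquad
\|qu\|_*^2\le\delta^{-1}\oint1_{\mathcal J}\,(3|u|^2+2\delta^2|u'|^2).
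\end{equation}

\emph{Part (a).} Take $\delta=m^{-1/(2b)}/2$. Then $\eta^2=16^{-b}/m$ and $(m+1)b^2\eta^2\le1/8$. For $\mathbf x=(x_{-m},\dots,x_0)\in\{0,\dots,b\}^{m+1}$ define
\[
\phi_x(z)=1-g(z)z^{-x},\qquad \Phi_{\mathbf x}=\prod_{j=-m}^0\phi_{x_j}.
\]
Let $E_g$ denote the average over iid coordinates with law $(g_x)$. On the circle,
\begin{equation}\label{eq:phi}
E_g[z^x\phi_x]=0,\qquad E_g\phi_x=E_g|\phi_x|^2=1-|g|^2 .
\end{equation}
On $\mathcal J$ we have $|\phi_x-1|\le\eta$, $|\phi_x'|\le2b\eta/\delta$ and $|E_g\phi_x'|\le2b\eta^2/\delta$. Hence $|E_g[\phi_x'\overline{\phi_x}]|\le4b\eta^2/\delta$. By independence, $E_g|\Phi_{\mathbf x}|^2\le1$, and on $\mathcal J$
\[
\delta^2E_g|\Phi_{\mathbf x}'|^2\le4(m+1)b^2\eta^2+16(m+1)^2b^2\eta^4\le1 .
\]
Using (\ref{eq:norm}) and $\oint q=\delta/(2\pi)$, we obtain
\begin{equation}\label{eq:two}
\begin{gathered}
E_g\sum_k|(q\Phi_{\mathbf x})_k|\le2\sqrt{5/\pi}<3,\\
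E_g(q\Phi_{\mathbf x})_0=\oint q\,(1-|g|^2)^{m+1}\ge\frac{7\delta}{16\pi}>\frac\delta8 .
\end{gathered}
\end{equation}
The Fourier series of $q$ has real, absolutely summable coefficients. We may therefore replace $q$ by a partial sum $\tilde q$ and keep the bounds $3$ and $\delta/8$ in (\ref{eq:two}).

Define a finitely supported signed measure by
\[
\Delta(k,\mathbf x)=(\tilde q\,\Phi_{\mathbf x})_k\prod_{j=-m}^0g_{x_j}.
\]
It is symmetric in the coordinates of $\mathbf x$. By the first identity in (\ref{eq:phi}),
\[
\sum_{x_0}\Delta(\nu-x_0,\mathbf x)=0\qquad\text{for all }\nu,x_{-m},\dots,x_{-1}.
\]
The positive and negative parts of $\Delta$ therefore have the same mass and the same image under $(k,\mathbf x)\mapsto(x_{-m},\dots,x_{-1},k+x_0)$. By (\ref{eq:two}) this mass lies in $(0,3/2]$.

Normalise the two parts to probability laws for $(K,B_{-m},\dots,B_0)$. Both are exchangeable given $K$, they give the same data, and their values of $P(K=0)$ differ by at least $\delta/12$. Adding the same large integer to $K$ under both makes it non-negative and proves (a).

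\emph{Part (b).} Take $\delta=n^{-1/(2b)}/2$, so that $\eta^2=16^{-b}/n$. Let the background counts be iid with law $(g_x)$ and independent of $K$. Only $N$ is then informative. For the moment allow $K\in\mathbb Z$, and put $\omega_k=\delta/\{Z(1+\delta^2k^2)\}$. The coefficients of $q$ are
\[
q_0=\frac\delta{2\pi},\qquad q_k=(-1)^k\frac{1-\cos k\delta}{\pi\delta k^2}\quad(k\ne0).
\]
They sum to $q(1)=0$ and satisfy $|q_k|\le\delta/(1+\delta^2k^2)\le4\omega_k$. Hence $(\omega_k)$ and $(\omega_k+q_k/4)$ are probability laws for $K$, and they differ by $\delta/(8\pi)$ at zero.

For $0\le x\le b$ we have $\omega_{k-x}\ge\omega_k/(3b^2)$. By (\ref{eq:norm}), the $\chi^2$ divergence between the two laws of $N$ is at most
\[
\frac{3b^2}{16}\sum_k\frac{|(qg)_k|^2}{\omega_k}
=\frac{3b^2Z}{16}\|qg\|_*^2
\le\frac{3b^2}{4}\cdot\frac{5b^2\eta^2}{\pi}\le\frac1{8n}.
\]
The two samples are thus within total variation distance $\frac12(e^{1/8}-1)^{1/2}<1/4$. Replace $K$ by $\max(K+k_0,0)$, with the positive integer $k_0$ so large that this distance stays below $1/2$. The values of $p_{k_0}$ then differ by $\delta/(8\pi)$.

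If two sample laws are within total variation distance $1/2$ and their parameters differ by $d$, the mean absolute errors of any estimator sum to at least $d/2$. Applied to this pair and to the pair in (a), this proves the bound for $p_k$. The bound for $F_k$ follows from $p_k=F_k-F_{k-1}$.

\emph{Part (c).} Take $b=\lceil\log\{2+(m\wedge n)\}\rceil$, so that $(m\wedge n)^{-1/(2b)}\ge e^{-1/2}$. One of the two pairs above is then separated by an absolute constant. Under both laws of this pair, keep each patient with probability $\min(1,\beta/b)$, and otherwise set $K$ and all background counts to zero. Condition 1 is preserved and $EB_0\le\beta$. The total variation distance between the samples does not increase, and the separation is multiplied by $\min(1,\beta/b)$. This proves (c).
\end{proof}

\end{document}
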